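# Exact Probing of Ridge Statistics under Concurrent Updates in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact federated unlearning can be implemented by a server that stores two additive statistics and broadcasts the ridge classifier they define. With $d$ features and $c$ classes, Quan and Montana proved that a client identifies these statistics from $\lceil d/c\rceil$ responses, provided that it can fabricate updates and that all other clients stay silent. We remove both provisos. Let the other clients add or delete up to $k$ unknown records between consecutive broadcasts. If $k<c$, $d\ge4c^2$ and the features are in general position, then $\lceil d/(c-k)\rceil$ responses suffice, and the attacker need only add $c-k$ of its own records per round. With one-hot labels, these responses determine every intermediate state and the net honest update of every round. Among all adaptive attacks, the count is exactly optimal for real-valued labels and optimal up to an additive $O(\sqrt d)$ for one-hot labels. If $k\ge c$, no number of responses guarantees recovery. All results concern exact arithmetic.

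## 1 Introduction

A federated unlearning system must let participants withdraw data from a shared model. When the model is a ridge classifier on frozen features, withdrawal can be exact: the server keeps a Gram matrix and a feature–label moment matrix, and clients add or subtract their contributions [1]. The classifier is then broadcast again.

These broadcasts leak information. Bertran et al. [2] reconstruct one deleted sample from two ridge models, using public data to estimate the hidden covariance. Quan and Montana [3] show that a participating client can learn the hidden state exactly. Their main theorem says that known moment perturbations identify the state if and only if they span the feature space, which takes $\lceil d/c\rceil$ responses. It assumes a quiet interval in which nobody else updates the server. For additions of the attacker's own records they give a rank test, but no guarantee that any number of responses passes it. They leave new records and concurrency to future work. We know of no later identification theorem covering either.

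Several neighbouring ideas inform our approach. Matrix–vector queries have been used to recover a fixed structured matrix [4] and to follow the trace of a changing one [5]. Reserving coordinates to expose a low-rank disturbance is the error-trapping idea of network coding [6]. Our lower bounds use tangent directions invisible to the observations, as in nonlinear observability with known or unknown inputs [7, 8]. Exact batch gradient inversion [9] resolves a mixing ambiguity through sparsity; we resolve a similar one through one-hot labels.

The attack uses only $c-k$ of the $c$ class directions in each round. The other $k$ directions reveal the subspace in which honest clients changed the inverse Gram matrix. Discarding these subspaces would not work, because together they can fill the feature space. Instead, the symmetry of the Gram matrix links every pair of rounds, and these links determine the hidden changes.

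We make three contributions. First, we extend the necessary-and-sufficient rank condition of [3] to a state that changes in every round. Second, we show that random moment probes and valid additions both meet the condition with $\lceil d/(c-k)\rceil$ responses. For additions, this guarantee is new even when $k=0$. Third, we prove lower bounds against arbitrary adaptive Gram and moment probes, which place the threshold for recovery at $k=c$.

## 2 Background

In the protocol of [1], the server state after round $t$ is $(A_t,G_t)$. Here $A_t=S_t+\gamma I$ with $S_t\succeq0$ and $\gamma>0$, and $G_t\in\mathbb R^{d\times c}$. The server broadcasts the head

$$W_t=H_tG_t,\qquad H_t=A_t^{-1}.$$

In round $t\ge1$, the attacker submits a known increment $(P_t,Q_t)$ and honest clients submit $k_t\le k$ records. Their features and labels are the rows of $F_t\in\mathbb R^{k_t\times d}$ and $Y_t\in\mathbb R^{k_t\times c}$. A diagonal matrix $J_t$ holds $+1$ for each addition and $-1$ for each deletion. Thus

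$$A_t=A_{t-1}+P_t+F_t^\top J_tF_t,\qquad G_t=G_{t-1}+Q_t+F_t^\top J_tY_t.\tag{1}$$

We write $Z_t=[F_t,Y_t]$. Labels are arbitrary vectors in the *real-label model* and standard basis vectors in the *one-hot model*. As in [3], the count $m$ refers to the responses $W_1,\dots,W_m$ and excludes the baseline $W_0$.

## 3 Threat Model

The attacker knows its own messages, the heads and the budget $k$. It does not know $\gamma$, the initial state, or any $k_t,F_t,Y_t,J_t$. Honest records do not react to the probes. We follow [3] in working with algebraic states, so the initial state need not come from a particular dataset.

A *history* consists of an initial state and the honest records of all rounds. A *rival* is a history in the same label model that gives the observed heads under the same probes, using no more honest records in total than the true history. A state is *identified* if all rivals share it.

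The limit on records is necessary. A record $(f,W_t^\top f)$ that is added in round $t$ and deleted in round $t+1$ changes no head. The limit requires no side information: under the hypotheses of Theorem 1, rivals are exactly the consistent histories with the fewest records.

### 3.1 Exact Identification under Concurrent Updates

Assume $k<c$ and put

$$p=c-k,\qquad h=\lceil c/p\rceil,\qquad w=4h^2.$$

In each round the attacker picks $D_t\in\mathbb R^{d\times p}$. It uses one of two probe types throughout.

- A *moment probe* has $P_t=0$ and $Q_t=D_tC_t$, where $C_t=[0,I_p]$. The add/delete pairs of [3] realize it.
- An *addition* submits $p$ records with features $D_t^\top$ and labels $Y_t^{\rm a}$. Then $P_t=D_tD_t^\top$ and $Q_t=D_tY_t^{\rm a}$, and we set $C_t=Y_t^{\rm a}-D_t^\top W_{t-1}$.

Let $X_t=W_t-W_{t-1}$. For both types, (1) gives the following batch form of the update identity used in [1–3]:

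$$A_tX_t=D_tC_t+F_t^\top J_t(Y_t-F_tW_{t-1}).\tag{2}$$

The attacker computes the subspaces

$$\mathcal U_t=X_t(\ker C_t),\qquad \mathcal V_t=\begin{cases}\mathcal U_t&\text{for moment probes},\\ \operatorname{col}X_t&\text{for additions}.\end{cases}$$

It then solves a linear system in symmetric unknowns $\widehat H_0,\dots,\widehat H_m$:

$$\operatorname{col}(\widehat H_tD_tC_t-X_t)\subseteq\mathcal U_t,\qquad \operatorname{col}(\widehat H_t-\widehat H_{t-1})\subseteq\mathcal V_t\qquad(1\le t\le m).\tag{3}$$

**Regular runs.** Split $\mathbb R^{wp}$ into $w$ blocks of size $p$. Let $\Pi_\tau^<,\Pi_\tau,\Pi_\tau^>$ be the coordinate projections onto the blocks before $\tau$, at $\tau$ and after $\tau$. For matrices $a,b$, let $\langle a,b\rangle$ be the space of all matrices $aMb^\top$. A family $(a_\tau,b_\tau)_{\tau=1}^w$ of matrices with $wp$ rows is *separated* if:

- **(S1)** The sum of the $3w$ spaces $\langle\Pi_\tau^<b_\tau,\Pi_\tau^>b_\tau\rangle$, $\langle\Pi_\tau^<b_\tau,\Pi_\tau\rangle$ and $\langle\Pi_\tau,\Pi_\tau^>a_\tau\rangle$ is direct.
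- **(S2)** $\Pi_\tau^<b_\tau$ has full column rank for $\tau>h$, and $\Pi_\tau^>b_\tau$ has full column rank for $\tau\le w-h$.

Deleting columns preserves both properties.

A *window* is a set of $w$ consecutive rounds. Within a window we number the rounds $1,\dots,w$ and write $D=[D_1,\dots,D_w]$. Let $U_t,V_t$ be basis matrices of $\mathcal U_t,\mathcal V_t$. A run is *regular* if:

- **(R1)** $\operatorname{rank}C_t=p$ and $\dim\mathcal U_t=k_t$ in every round.
- **(R2)** In every window, the family $(D^\top U_\tau,D^\top V_\tau)$ is separated.

Theorem 2 will show that regularity holds almost surely.

**Theorem 1 (exact recovery under concurrent updates).** *Consider a regular run with $m\ge w$ in the real-label model. The states $(A_t,G_t)$ with $h\le t\le m-h$ are identified if and only if*

$$\operatorname{rank}[D_1,\dots,D_m]=d.\tag{4}$$

*If (4) holds, every solution of (3) gives $A_t=\widehat H_t^{-1}$ and $G_t=A_tW_t$ for these $t$. If (4) fails, no state of the run is identified.*

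For $k=0$, moment probes are always regular, and (4) is the condition in Theorem 1 of [3]. Sufficiency also applies to one-hot labels, since they are real labels.

**Proof of sufficiency.** We first show that every rival solves (3). Mark a consistent history by primes. Applying (2) to $\ker C_t$ gives $\mathcal U_t\subseteq\operatorname{col}(H_t'F_t'^\top)$, so $k_t'\ge k_t$ by (R1). For a rival, equality must hold in every round. Hence $\mathcal U_t=\operatorname{col}(H_t'F_t'^\top)$, and (2) gives the first condition in (3). Since $C_t$ has a right inverse, we also get

$$\operatorname{col}X_t=\operatorname{col}\big(H_t'[F_t'^\top,D_t]\big).\tag{5}$$

The second condition in (3) now follows from $H_{t-1}'-H_t'=H_t'(A_t'-A_{t-1}')H_{t-1}'$. In particular, the true history solves (3).

Take any solution, and put $\Delta_t=\widehat H_t-H_t$ and $K_t=\Delta_t-\Delta_{t-1}$. These matrices are symmetric. The columns of $\Delta_tD_t$ lie in $\mathcal U_t$. Those of $K_t$, and hence of $\Delta_{t-1}D_t$, lie in $\mathcal V_t$. In any window,

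$$\sum_{\tau=1}^w\Big(\Pi_\tau^<D^\top K_\tau D\Pi_\tau^>-\Pi_\tau^<D^\top\Delta_{\tau-1}D\Pi_\tau+\Pi_\tau D^\top\Delta_\tau D\Pi_\tau^>\Big)=0.$$

Indeed, only blocks $(s,t)$ with $s<t$ occur, and such a block equals

$$D_s^\top\Big(\sum_{s<\tau<t}K_\tau-\Delta_{t-1}+\Delta_s\Big)D_t=0.$$

The $3w$ summands lie in the respective spaces of (S1), so each vanishes. By (S2), within the window,

$$\tau>h\ \Longrightarrow\ \Delta_{\tau-1}D_\tau=0\ \text{ and }\ K_\tau D_t=0\ \text{ for }t>\tau,\tag{6}$$

$$\tau\le w-h\ \Longrightarrow\ \Delta_\tau D_\tau=0\ \text{ and }\ K_\tau D_s=0\ \text{ for }s<\tau.\tag{7}$$

If both inequalities hold, (6) gives $\Pi_\tau^>D^\top K_\tau=0$, and (S2) then gives $K_\tau=0$.

Return to the original numbering. Every round $t$ with $h<t\le m-h$ satisfies both inequalities in some window. Therefore $\Delta_h=\dots=\Delta_{m-h}=:\Delta$, and $\Delta D_t=0$ for these rounds. For the remaining rounds, apply (7) in the first window and (6) in the last:

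$$\Delta D_t=\Delta_tD_t+\sum_{t<\tau\le h}K_\tau D_t=0\qquad(t\le h),$$

$$\Delta D_t=\Delta_{t-1}D_t-\sum_{m-h<\tau<t}K_\tau D_t=0\qquad(t>m-h).$$

Thus $\Delta[D_1,\dots,D_m]=0$, and (4) forces $\Delta=0$.

**Proof of necessity.** We carry the rank-one perturbation of [3] through the honest updates. Choose $v\ne0$ with $v^\top D_t=0$ for all $t$, and let $u=(v,0)\in\mathbb R^{d+c}$. For small $\varepsilon>0$, define

$$B_t=\begin{bmatrix}A_t&G_t\\G_t^\top&\sum_{\tau\le t}Y_\tau^\top J_\tau Y_\tau\end{bmatrix},\qquad \Psi(B)=B(I-\varepsilon uu^\top B)^{-1}=B+\frac{\varepsilon Buu^\top B}{1-\varepsilon u^\top Bu}.$$

The top $d$ rows of $\Psi(B_t)$ have the form $[A_t',G_t']=(I+\lambda_tA_tvv^\top)[A_t,G_t]$ with $\lambda_t>0$. Hence $A_t'\succeq A_t$, $A_t'\ne A_t$ and $A_t'W_t=G_t'$.

Let $B_t^\circ=B_t-Z_t^\top J_tZ_t$, the matrix after the probe alone. Since $P_tv=0$ and $Q_t^\top v=0$, we have $B_t^\circ u=B_{t-1}u$. So $\Psi(B_t^\circ)-\Psi(B_{t-1})=B_t^\circ-B_{t-1}$, and the probe is unchanged. Finally,

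$$\Psi(B_t)-\Psi(B_t^\circ)=(I-\varepsilon B_tuu^\top)^{-1}Z_t^\top J_tZ_t\,(I-\varepsilon uu^\top B_t^\circ)^{-1}.$$

This matrix is symmetric of rank at most $k_t$, so it is the contribution of at most $k_t$ signed records with real labels. We have built a rival that differs in every state. ∎

### 3.2 Random Probes and Attacker-Data Additions

**Theorem 2 (probes that meet the condition).** *Let $m\ge\max(w,d/p)$. The run is regular and satisfies (4) in each of the following settings.*

**(a)** *Fix any honest history in which the feature vectors within each window are linearly independent. The attacker adds a moment offset $Q_0$ before the baseline and then uses moment probes. The entries of $Q_0,D_1,\dots,D_m$ are independent centred Gaussians of any positive variance. The conclusion holds with probability one.*

**(b)** *Let $d\ge wp$. Fix an initial state with $\operatorname{rank}G_0=c$, and fix all counts, signs and labels, including the attacker's labels. For either probe type, the conclusion holds for Lebesgue-almost all features $(F_t,D_t)_{t\le m}$ that give valid states.*

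*In the one-hot model, all states $(A_0,G_0),\dots,(A_m,G_m)$ are identified, again with probability one in (a) and almost everywhere in (b).*

The proof is in Supplements A–C. Both attacks are nonadaptive. The additions in (b) can be new records with their true labels, so they pass ownership and duplicate checks. With $m=\lceil d/p\rceil$, they use fewer than $d+p$ records, while $d$ are necessary even on a quiet server [3].

The condition $d\ge wp$ holds for every $k<c$ once $d\ge4c^2$. For $k=0$ we have $h^2p=c$. For $k\ge1$ we have $h^2p\le(c+p-1)^2/p$, which is convex in $p$ and at most $c^2$ at $p=1$ and $p=c-1$.

### 3.3 Exact Response Complexity

For lower bounds, the attacker may choose any symmetric $P_t$ and any $Q_t$, including before the baseline. Its choices may be any Borel functions of earlier heads and private randomness. We require only that the server matrix be positive definite both after the probe and after the honest update; otherwise the attack fails. At the end, the attacker names a round $s$ and guesses $A_s$.

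**Theorem 3 (adaptive lower bounds).** *Let every round contain exactly $k\le c$ honest records, with any fixed signs. Suppose that the initial state, the honest features and, in (i), the labels have a joint density. The guess is correct with probability zero in each of these cases:*

- **(i)** *Labels are real and $m(c-k)<d$.*
- **(ii)** *$k\ge1$, every honest label is $e_1$, and $r=d-c+1-m(c-k)$ satisfies $r>0$ and $r(r+1)>2m$.*
- **(iii)** *$k=c$, every round contains one record of each class, and $m$ is arbitrary.*

The proof is in Supplement D.

Let $m^*$ be the least $m$ for which some attacker recovers at least one exact state with probability one. It must succeed for all counts $k_t\le k$, all signs, all labels in the one-hot model, and every joint density of the remaining unknowns.

**Corollary 1 (response complexity under concurrency).** *Let $k<c$ and $d\ge wp$. In the real-label model,*

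$$m^*=\Big\lceil\frac d{c-k}\Big\rceil.$$

*In the one-hot model,*

$$\frac{d-c-\sqrt{2d}}{c-k}<m^*\le\Big\lceil\frac d{c-k}\Big\rceil.$$

*If $k\ge c$, then $m^*=\infty$ in both models, for every $d$.*

**Proof.** Since $d\ge wp\ge c$, the matrix $G_0$ has rank $c$ almost surely, and $\lceil d/p\rceil\ge w$. Theorems 1 and 2(b), with Gaussian $D_t$, give the upper bounds. Theorem 3(i) gives the lower bound for real labels and for $k=0$. If $k\ge1$ and $mp\le d-c-\sqrt{2d}$, then $r>\sqrt{2d}\ge\sqrt{2m}$, so (ii) applies. A budget $k\ge c$ allows exactly $c$ records per round, and then (i) and (iii) apply for every $m$. ∎

### 3.4 Recovering and Replaying Deletions

With one-hot labels, the attacker subtracts consecutive states and its own probe. This gives the net honest update $(F_t^\top J_tF_t,F_t^\top J_tY_t)$ of every round. If the server accepts the negative of that pair, the update is reversed. No deletion has to be isolated or have a known size.

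Probing can then stop. From a known state $t-1$ and the next broadcast, the attacker computes

$$G_{t-1}-A_{t-1}W_t=F_t^\top J_t(F_tW_t-Y_t).$$

Suppose the round has fewer than $c$ records, with linearly independent features. The last step of Supplement C shows that, almost surely, this matrix has rank $k_t$ and determines the update. Later rounds of this kind therefore cost no further probes.

A class or client deletion can exceed the budget. In setting (a), the attacker can place one run immediately before it and one immediately after it. Endpoint states are identified, so their difference is the net update of that round.

## 4 Probing Attack Cost

The table evaluates the bounds at $d=512$ and $c=10$, the main setting of [3]. Here $d\ge4c^2$, so every $k<c$ is covered. The entries come from the theorems; we report no experiments.

| Honest records per round, $k$ | 0 | 1 | 2 | 5 | 8 | 9 | $\ge10$ |
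|---|---|---|---|---|---|---|---|
| Guarantee in [3], moment probes only | 52 | – | – | – | – | – | – |
| Sufficient here, either probe type | 52 | 57 | 64 | 103 | 256 | 512 | – |
| Necessary, real labels | 52 | 57 | 64 | 103 | 256 | 512 | $\infty$ |
| Necessary, one-hot labels | 52 | 55 | 62 | 98 | 241 | 473 | $\infty$ |

For example, the first attack in [3] spends 104 probe responses on one isolated deletion. With $k=1$, 57 responses recover up to 57 sample deletions made during the probing.

## 5 Discussion and Conclusions

Exact identification does not need a quiet server. Each unit of the concurrency budget costs the attacker one of the $c$ columns of a broadcast, and recovery remains possible until no column is left. Valid additions achieve the same response count as fabricated probes.

The results have limits. We do not bound the conditioning of (3), so we make no claim about rounded heads. The budget must hold in every round of a run, and features must be in general position. Interior states come from a linear system of polynomial size. The states near the endpoints come from polynomial systems whose size depends only on $c$, for which we prove uniqueness but no efficient algorithm. An additive $O(\sqrt d)$ gap remains for one-hot labels. Finally, Theorem 3 excludes exact recovery only, so batching $c$ records per broadcast is not a privacy guarantee.

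# Supplementary Material

We repeatedly use the fact that a nonzero real rational function vanishes only on a null set.

## A Separated Families

**Lemma 1 (separation is generic).** *Consider tuples $(a_\tau,g_\tau)_{\tau\le w}$ with $a_\tau\in\mathbb R^{wp\times(h-1)p}$ and $g_\tau\in\mathbb R^{wp\times p}$. There is a Zariski-open set $\mathcal O$ of tuples, invariant under nonzero scaling, on which $(a_\tau,[a_\tau,g_\tau])$ is separated. It contains a tuple for which $g=[g_1,\dots,g_w]$ is symmetric positive definite.*

**Proof.** Put $b_\tau=[a_\tau,g_\tau]$. The ranks of $\Pi_\tau^<b_\tau$, $\Pi_\tau^>b_\tau$ and $\Pi_\tau^>a_\tau$ are at most

$$p\min(h,\tau-1),\qquad p\min(h,w-\tau),\qquad p\min(h-1,w-\tau).\tag{8}$$

Let $\mathcal O$ be the set where all these bounds are attained and (S1) holds. Given equality in (8), condition (S1) says that the sum of the spaces has a fixed, largest possible dimension. So $\mathcal O$ is defined by lower bounds on ranks of polynomial matrices. It is therefore Zariski-open. It is also scale invariant, and (S2) holds on it.

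It remains to construct the special tuple. We do this for $p=1$, keeping the given $h$, and then take Kronecker products with $I_p$. Set

$$n=2h^2+2h-2,\qquad \rho_i=3h+(h+1)(i-1)\quad(1\le i\le2h-2).$$

Then $h\le n\le w-h$. For $h\ge2$, we have $\rho_{2h-2}=n-1$ and $\rho_{h-1}=w-n-(h-2)^2\le w-n$. Call $\tau$ *early* if $\tau\le n$ and *late* otherwise. Define a bijection $\sigma:\{1,\dots,w-h\}\to\{h+1,\dots,w\}$ by

$$\sigma(\tau)=\begin{cases}2n+1-\tau&\text{if }n-h<\tau\le n,\\ \tau+h&\text{otherwise.}\end{cases}$$

It satisfies $1\le\sigma(\tau)-\tau\le2h-1$. Let

$$g=3I+\sum_{\tau\le w-h}\big(e_\tau e_{\sigma(\tau)}^\top+e_{\sigma(\tau)}e_\tau^\top\big).$$

This matrix is symmetric and strictly diagonally dominant, hence positive definite. For $1\le i\le h-1$, let column $i$ of $a_\tau$ be

$$e_{\tau-i}+e_{\tau+\rho_i}\quad(\tau\text{ early}),\qquad e_{\tau-\rho_{h-1+i}}+e_{\tau+i}\quad(\tau\text{ late}).$$

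Here $e_j=0$ outside $1\le j\le w$; indices involving $\rho$ are always in range.

For each $\tau$, the nonzero projected columns are distinct coordinate vectors, and their numbers equal the bounds (8). Each space in (S1) is therefore spanned by matrix units. The three spaces belonging to one $\tau$ occupy different cells $(s,t)$. Together they occupy the following cells, omitting those with an undefined or out-of-range index.

| | Cells with $t-s<3h$ | Cells with $t-s\ge3h$ |
|---|---|---|
| $\tau$ early | $(\tau-j,\tau)$ and $(\tau-j,\sigma(\tau))$ for $1\le j\le h$ | $(\tau-j,\tau+\rho_i)$ for $0\le j\le h$, $1\le i<h$ |
| $\tau$ late | $(\tau,\tau+j)$ for $1\le j<h$, and $(\sigma^{-1}(\tau),\tau+j)$ for $0\le j\le h$ | $(\tau-\rho_i,\tau+j)$ for $0\le j\le h$, $h\le i\le2h-2$ |

We check that each cell determines $\tau$. In the last column, $t-s=\rho_i+j$ determines $i$ and $j$, and hence $\tau$. For $t-s<3h$ there are three cases.

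- If $t\le n$, then $\tau$ is early. It equals $t$ when $t-s\le h$, and $t-h$ otherwise.
- If $s>n$, then $\tau$ is late. It equals $s$ when $t-s<h$, and $s+h$ otherwise.
- Suppose $s\le n<t$. An early $\tau$ has $t=2n+1-\tau$ and $s<\tau$, so $s+t\le2n$. A late $\tau$ has $s=2n+1-\tau$ and $t\ge\tau$, so $s+t>2n$. The sum decides between these alternatives, and each determines $\tau$.

All $3w$ spaces have disjoint supports, which proves (S1). ∎

## B One-Hot Labels Determine a Small Update

**Lemma 2 (one-step uniqueness).** *Let $1\le\kappa<c$. Fix a one-hot matrix $Y\in\mathbb R^{\kappa\times c}$ and a diagonal sign matrix $J$. For almost every $\Phi\in\mathbb R^{\kappa\times c}$, the matrix $R=\Phi-Y$ has rank $\kappa$ and the following holds. If $T\in\mathbb R^{\kappa\times\kappa}$, a one-hot $Y'$ and a diagonal sign matrix $J'$ satisfy*

$$T^\top J'(T\Phi-Y')=JR,\tag{9}$$

*then $T^\top J'T=J$ and $T^\top J'Y'=JY$.*

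**Proof.** Let $\Lambda$ be the set of classes occurring in $Y$. We first show that almost every $\Phi$ has three properties.

**(G1)** *$\Phi-\lambda Y$ has rank $\kappa$ for every $\lambda\in\mathbb C$.*

The complex rank-deficient matrices form a variety of codimension $c-\kappa+1\ge2$. Its translates along the line $\mathbb CY$ lie in a proper algebraic set, whose real points are null.

**(G2)** *If $Y^\top\ell=0$ and $\Phi^\top\ell$ has at most one nonzero entry outside $\Lambda$, then $\ell=0$.*

The kernel of $Y^\top$ has dimension $\kappa-|\Lambda|$. For each choice of the exceptional entry, we impose $c-|\Lambda|-1\ge\kappa-|\Lambda|$ generic linear conditions on it.

**(G3)** *For every nonzero integer matrix $N$, there are $x\in\ker\Phi$ and $x'\in\ker R$ with $x^\top Nx'\ne0$.*

There are countably many $N$, so fix one. Where $\Phi$ and $R$ have rank $\kappa$, the orthogonal projectors onto their kernels are rational in $\Phi$. One example therefore suffices. Choose independent $x,x'$ with $x^\top Nx'\ne0$, $Yx\ne0$ and $Yx'\ne0$. Consider the affine space of $\Phi$ with $\Phi x=0$ and $\Phi x'=Yx'$. On it, $\Phi$ is an arbitrary map from $\mathbb R^c/\mathbb Rx$ with one prescribed nonzero value. It is generically onto, because $c-1\ge\kappa$. The same holds for $R$ on $\mathbb R^c/\mathbb Rx'$, which gives the example.

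Now assume (9). Since $R$ has rank $\kappa$, the matrix $T$ is invertible. Put

$$M=T^\top J'T,\qquad \Gamma=T^\top J'Y'=M\Phi-JR,\qquad \Sigma=M-J,\qquad \widetilde\Sigma=J-JM^{-1}J.$$

Both $\Sigma$ and $\widetilde\Sigma=JM^{-1}\Sigma$ are symmetric and have the same kernel. Let $\mathcal L$ be their common column space. Expanding $Y'^\top J'Y'=\Gamma^\top M^{-1}\Gamma$ and using $Y=\Phi-R$ gives

$$Y'^\top J'Y'-Y^\top JY=\Phi^\top\Sigma\Phi-R^\top\widetilde\Sigma R.$$

The left side is an integer matrix. The right side vanishes as a bilinear form on $\ker\Phi\times\ker R$. By (G3), both sides are zero. Comparing column spaces gives $\Phi^\top\mathcal L=R^\top\mathcal L$. Hence there is a linear map $\Theta:\mathcal L\to\mathcal L$ with $Y^\top\ell=\Phi^\top\Theta\ell$.

A nonzero complex eigenvalue of $\Theta$ would contradict (G1), so $\Theta$ is nilpotent. If $\Theta\ne0$, there is $\ell_1=\Theta\ell_2\ne0$ with $\Theta\ell_1=0$. Then $Y^\top\ell_1=0$, and $\Phi^\top\ell_1=Y^\top\ell_2$ vanishes outside $\Lambda$. This contradicts (G2). Thus $\Theta=0$ and $Y^\top\mathcal L=0$.

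Finally, $Y'=J'T^{-\top}(\Sigma\Phi+JY)$. Let $\ell^\top$ be a row of $J'T^{-\top}\Sigma$, so that $\ell\in\mathcal L$. Outside $\Lambda$, the vector $\ell^\top\Phi$ agrees with a row of $Y'$ and has at most one nonzero entry. By (G2), $\ell=0$. Therefore $\Sigma=0$ and $\Gamma=JY$. ∎

## C Proof of Theorem 2

Condition (4) holds almost surely because $mp\ge d$.

**Condition (R1).** By (2), it suffices that $F_t$ and

$$\begin{bmatrix}C_t\\Y_t-F_tW_{t-1}\end{bmatrix}$$

have full row rank. The latter matrix has $p+k_t\le c$ rows.

In (a), $F_t$ has full row rank and $H_{t-1}$ does not depend on the probes. The offset $Q_0$ gives $W_{t-1}$ a density. So $F_tW_{t-1}$ has a density, and the claim follows.

In (b), $W_{t-1}$ is rational in the earlier features and equals $W_0$ when they vanish. It therefore has rank $c$ almost everywhere. Given those features, the linear map $(D_t,F_t)\mapsto(D_t^\top W_{t-1},F_tW_{t-1})$ is onto, and the claim follows again.

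Under (R1), the columns of $H_tF_t^\top$ form a basis of $\mathcal U_t$. For additions, the columns of $H_t[F_t^\top,D_t]$ span $\mathcal V_t$ by (5), and they are independent almost everywhere.

**Condition (R2).** Fix a window. Note that $k_\tau\le k\le(h-1)p$.

In (a),

$$A_wH_\tau F_\tau^\top=F_\tau^\top+\sum_{\tau<t\le w}F_t^\top J_tF_tH_\tau F_\tau^\top.$$

This triangular relation shows that $[H_1F_1^\top,\dots,H_wF_w^\top]$ has full column rank. That matrix does not depend on $D$, so the matrices $D^\top H_\tau F_\tau^\top$ have a joint density. Pad them with independent Gaussian columns to form $a_\tau$, and take independent Gaussian $g_\tau$. The tuple lies in $\mathcal O$ almost surely. Deleting the extra columns gives (R2).

In (b), introduce free padding matrices $E_\tau$. Consider the rational map that sends the features and the padding to

$$a_\tau=[D^\top H_\tau F_\tau^\top,E_\tau],\qquad g_\tau=D^\top H_\tau D_\tau.$$

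It is enough to show that this map meets $\mathcal O$. Let $(a^*,g^*)$ be the special tuple of Lemma 1. Since $g^*\succ0$ and $d\ge wp$, there is $D^*$ with $D^{*\top}H_0D^*=g^*$. The matrix $D^{*\top}H_0$ is onto, so we can choose $F_\tau^*,E_\tau^*$ with $[D^{*\top}H_0F_\tau^{*\top},E_\tau^*]=a_\tau^*$.

Evaluate the map at $(\varepsilon D^*,\varepsilon F^*,\varepsilon^2E^*)$, with zero features outside the window. As $\varepsilon\to0$, every $H_\tau$ tends to $H_0$, so $\varepsilon^{-2}(a,g)\to(a^*,g^*)$. The map thus meets $\mathcal O$, and hence lies in $\mathcal O$ almost everywhere. Fubini's theorem and deletion of the extra columns give (R2).

**Endpoint states for one-hot labels.** By Theorem 1 and its proof, a rival shares the states $h,\dots,m-h$ and has $k_t'=k_t$ in every round. Suppose it shares one of the states $t-1$ and $t$, and let $W$ be the head of the other. Subtracting the ridge equations of that other state gives

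$$F_t'^\top J_t'(F_t'W-Y_t')=F_t^\top J_t(F_tW-Y_t).\tag{10}$$

If $k_t=0$, the updates already agree. Otherwise, $\Phi=F_tW$ almost surely avoids the exceptional set of Lemma 2. In (a), this is because $\Phi$ has a density. In (b), $\Phi$ is rational in the features, and its derivative in $F_t$ at the origin is the surjection $\dot F\mapsto\dot FW_0$. It is thus a submersion almost everywhere, so preimages of null sets are null.

The right side of (10) then has rank $k_t$, which forces $F_t'=TF_t$ for some $T$. Cancelling $F_t^\top$ gives (9). By Lemma 2, the two updates agree, so the rival shares both states. Induction in both directions completes the proof. ∎

## D Proof of Theorem 3

**Lemma 3 (adaptive analytic observations).** *Let $\omega$ range over a second-countable real-analytic manifold. A procedure evaluates analytic maps $\varphi_0,\dots,\varphi_m$ at $\omega$, each defined on an open set and chosen from the earlier values. It then names an analytic map $\psi$ and guesses $\psi(\omega)$. Let $\mathcal B$ be the set of $\omega$ at which all evaluations are defined, the guess is correct, and some tangent vector is annihilated by every $d\varphi_t$ but not by $d\psi$. If $\mathcal B$ is Borel, it is null.*

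**Proof.** Use induction on the number of evaluations. With none, $\psi$ and the guess are fixed. Then $\mathcal B$ consists of points of one level set at which $d\psi\ne0$, and is null.

Otherwise, $\varphi_0$ is fixed and has locally constant rank outside a closed null set. Cover the rest of its domain by countably many charts $(x,y)$ in which $\varphi_0$ is an immersion depending only on $x$. On a slice with $x$ fixed, the first value is constant and the tangent space is $\ker d\varphi_0$. The induction hypothesis, applied to the remaining procedure, shows that $\mathcal B$ is null in each slice. Fubini's theorem finishes the proof. ∎

**Reduction to tangent vectors.** Fix the attacker's randomness. Let $\omega$ collect the continuous unknowns, let $\varphi_t$ be the head $W_t$ with the chosen probes held fixed, and let $\psi=A_s$. The set $\mathcal B$ is Borel, since it is defined by equalities and rank conditions on Borel functions.

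Write $M_t=[A_t,G_t]$ and $L_t=\begin{bmatrix}W_t\\-I\end{bmatrix}$, so that $M_tL_t=0$. Dots denote derivatives along a tangent vector. Then $\dot W_t=0$ exactly when $\dot M_tL_t=0$. By Lemma 3, it suffices to find, for almost every $\omega$ and each $s$, a solution of

$$\dot M_tL_t=0,\qquad \dot M_t-\dot M_{t-1}=\dot F_t^\top J_tZ_t+F_t^\top J_t\dot Z_t,\qquad \dot A_s=\dot A_s^\top\ne0.\tag{11}$$

In (ii) and (iii) we also need $\dot Y_t=0$.

**Each round imposes at most $c-k$ conditions.** Let $\mathcal X=\mathbb R^{d+c}$ in (i) and $\mathcal X=\mathbb R^d\times\mathbb Re_1$ in (ii). We claim that, almost everywhere and for both $L=L_{t-1}$ and $L=L_t$,

$$\{x\in\mathcal X:\ x^\top L\in\operatorname{row}(Z_tL)\}\ \text{ has codimension at most }c-k\text{ in }\mathcal X.\tag{12}$$

First let $L$ be fixed, and let $c'\le c$ be the dimension of $\{x^\top L:x\in\mathcal X\}$. The rows of $Z_t$ range freely over an affine space that spans $\mathcal X$. So $Z_tL$ has rank $\min(k,c')$ for almost every $Z_t$. The codimension in (12) is then $c'-\min(k,c')\le c-k$.

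Now fix all unknowns before round $t$. This fixes $L_{t-1}$, which proves (12) for it. It also fixes the probe, and hence the matrix $L_t^\circ$ that the probe alone would produce. The ridge equations give

$$W_t=W_t^\circ-H_tF_t^\top J_tZ_tL_t^\circ,\qquad Z_tL_t=(I-F_tH_tF_t^\top J_t)Z_tL_t^\circ.$$

The factor in parentheses has determinant $\det\big(H_t(A_{t-1}+P_t)\big)\ne0$. Thus $Z_tL_t$ and $Z_tL_t^\circ$ have the same row space, and $x^\top(L_t-L_t^\circ)$ lies in it. The subspace in (12) is therefore the same for $L_t$ and $L_t^\circ$. This proves the claim.

**Cases (i) and (ii).** Start from the space of $x_s\in\mathcal X$ with $x_s^\top L_s=0$. Its dimension is at least $\dim\mathcal X-c$. Moving away from $s$ one round at a time, extend $x_s$ linearly to a sequence with

$$x_t^\top L_t=0,\qquad x_t-x_{t-1}\in\operatorname{col}Z_t^\top.$$

By (12), each of the $m$ steps costs at most $c-k$ dimensions. Put $r=\dim\mathcal X-c-m(c-k)$, which is positive in both cases. We obtain matrices $\Xi_t$ with $r$ columns in $\mathcal X$, and matrices $\Theta_t$, such that

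$$\Xi_t^\top L_t=0,\qquad \Xi_t-\Xi_{t-1}=Z_t^\top\Theta_t,\qquad \operatorname{rank}\Xi_s=r.$$

The first equation makes the last $c$ rows of $\Xi_s$ linear combinations of its first $d$ rows. Those $d$ rows therefore already have rank $r$.

For a nonzero symmetric $\Sigma\in\mathbb R^{r\times r}$, let $\dot M_t$ be the first $d$ rows of $\Xi_t\Sigma\Xi_t^\top$, and set

$$\dot Z_t=\tfrac12J_t\Theta_t\Sigma(\Xi_t+\Xi_{t-1})^\top.$$

Direct expansion gives

$$\Xi_t\Sigma\Xi_t^\top-\Xi_{t-1}\Sigma\Xi_{t-1}^\top=\dot Z_t^\top J_tZ_t+Z_t^\top J_t\dot Z_t.\tag{13}$$

So (11) holds, which proves (i).

In (ii), we have $Y_t=\mathbf 1e_1^\top$ and $\dot Y_t=u_te_1^\top$, where $u_t\in\mathbb R^k$ is linear in $\Sigma$. Since $r(r+1)/2>m$, some $\Sigma\ne0$ satisfies all $m$ equations $\mathbf 1^\top J_tu_t=0$. The matrix

$$\Omega_t=\frac{J_tu_t\mathbf 1^\top-\mathbf 1u_t^\top J_t}{k}$$

is skew-symmetric and satisfies $J_t\Omega_t\mathbf 1=u_t$. Replace $\dot Z_t$ by $\dot Z_t-J_t\Omega_tZ_t$. This preserves (13) and makes $\dot Y_t=0$, which proves (ii).

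**Case (iii).** Order the records so that $Y_t=I_c$. For a head $W$, define a linear map between spaces of dimension $cd$:

$$\mathcal T_{t,W}(\dot F)=\dot F^\top J_t(F_tW-I)+F_t^\top J_t\dot FW.$$

Fix the unknowns before round $t$. For both $W=W_{t-1}$ and $W=W_t$, the determinant of this map is rational in $F_t$ and defined at $F_t=0$. There the map is the bijection $\dot F\mapsto-\dot F^\top J_t$. Hence both maps are bijective almost everywhere.

Put $\dot M_s=[I,W_s]$. For $t>s$ in increasing order, solve $\mathcal T_{t,W_t}(\dot F_t)=-\dot M_{t-1}L_t$. For $1\le t\le s$ in decreasing order, solve $\mathcal T_{t,W_{t-1}}(\dot F_t)=\dot M_tL_{t-1}$. At each step, define the next $\dot M$ by the middle equation of (11), with $\dot Y_t=0$. This solves (11) with $\dot A_s=I$.

In all three cases, the success set is null for every value of the attacker's randomness. Averaging over that randomness proves Theorem 3. ∎
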